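# The Γ-completion of planar conductivities bounded from below

Claude

*Autonomous unpublished manuscript*

**RÉSUMÉ.** — Sur un ouvert borné lipschitzien du plan, avec condition de Dirichlet, on identifie le complété pour la Γ-convergence de l'ensemble des conductivités $u\ge\alpha>0$. Il se compose des formes quadratiques fermées et locales, minorées par $\alpha\int|Dy|^2$, qui ont un cœur de fonctions continues.

**ABSTRACT.** — On a bounded Lipschitz open set of the plane, with Dirichlet condition, we identify the completion for Γ-convergence of the set of conductivities $u\ge\alpha>0$. It consists exactly of the closed local quadratic forms which dominate $\alpha\int|Dy|^2$ and have a core of continuous functions. The regular Dirichlet forms in this class are, on relatively compact open subsets and in suitable topological coordinates, linearized Monge–Ampère energies. In particular their martingale dimension is at most two.

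## 1. Introduction and preliminary results

Let $\Omega\subset\mathbb R^2$ be a bounded open set with Lipschitz boundary, let $\alpha>0$ and $f\in L^2(\Omega)$, and consider the control problem

$$\min\Big\{\int_\Omega j(x,y)\,dx:\ u\in U,\ y\in\operatorname{argmin}\Big(E_u-2\int_\Omega f\,\cdot\Big)\Big\},\tag{1.1}$$

where

$$U=\{u\in L^1(\Omega):u\ge\alpha\},\qquad E_u(y)=\int_\Omega u|Dy|^2dx\quad\text{on }H^1_0(\Omega),$$

and $E_u=+\infty$ elsewhere in $L^2(\Omega)$. Belloni, Buttazzo and Freddi [3] showed that such a problem is relaxed by completing $U$ for the Γ-convergence of the state functionals. The completion is the Γ-closure $\widehat U_\alpha(\Omega)$ of $\{E_u:u\in U\}$ in $L^2(\Omega)$. They identified it on an interval. In higher dimension they treated two-valued controls, for which the limits are matrix conductivities.

Without an upper bound on $u$, a limit may contain wires, perfect conductors and fractal layers, and smooth functions may have infinite energy. We describe all these limits.

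A *form* is a quadratic functional $E:L^2(\Omega)\to[0,+\infty]$. We write $\mathcal F(E)=\{E<\infty\}$ and $\mathcal C(E)=\mathcal F(E)\cap C_0(\Omega)$, or simply $\mathcal F$ and $\mathcal C$. The bilinear form is $E(y,z)$, and $\mathcal D$ is the Dirichlet integral on $H^1_0(\Omega)$. Functions are extended by zero to $\mathbb R^2$.

**DEFINITION 1.1.** — $\mathcal L_\alpha(\Omega)$ is the class of lower semicontinuous forms $E$ such that

(a) $E\ge\alpha\mathcal D$;

(b) $\mathcal C$ is dense in the Hilbert space $(\mathcal F,E)$;

(c) $E(y+z)=E(y)+E(z)$ whenever $y,z\in C_0(\Omega)$ and $z$ is constant on $\{y\ne0\}$.

The identity in (c) is meant in $[0,+\infty]$. The space $\mathcal C$ need not separate points.

**THEOREM 1.2.** — *$\widehat U_\alpha(\Omega)=\mathcal L_\alpha(\Omega)$.*

We call $E\in\mathcal L_\alpha(\Omega)$ *regular* if $\mathcal C$ is uniformly dense in $C_0(\Omega)$. These are exactly the strongly local regular Dirichlet forms on $L^2(\Omega)$ that satisfy (a); see Example 6.2.

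**THEOREM 1.3.** — *Let $E\in\mathcal L_\alpha(\Omega)$ be regular, let $Q\Subset\Omega$ be open, and let $B\supset\overline\Omega$ be a disc. There exist a homeomorphism $\Phi$ of $\overline B$, of class $H^1$, and a convex function $\Psi$ on $B$ such that*

$$E(F\circ\Phi)=\int DF\cdot\operatorname{cof}(D^2\Psi)\,DF\qquad\forall F\in C_c^\infty(\Phi(Q)),$$

*where $D^2\Psi$ is a measure. These functions $F\circ\Phi$ are dense in energy in $\mathcal C\cap C_0(Q)$. The martingale dimension of $E$ is at most two.*

Mosco [17] placed the limits of diffusion energies in the class of Dirichlet forms. Camar-Eddine and Seppecher [8] proved that, in dimension at least three and without bounds on the coefficients, the Mosco closure is that whole class, nonlocal forms included. Dimension one is treated in [2].

In the plane, Briane and Casado-Díaz [6] discovered that a lower bound on the coefficients forces uniform convergence of the states and strong locality of the limit; see also [5]. The inclusion $\widehat U_\alpha\subset\mathcal L_\alpha$ is in substance theirs, and Section 2 reproves it in the form we need.

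Our contribution is the opposite inclusion. If $C_c^\infty(\Omega)$ is a core, it follows by mollifying the coefficients. Beyond that case we know only of constructions for particular forms, such as the fractal layers of [18].

Theorem 1.3 extends to singular forms the harmonic coordinates of uniformly elliptic equations [1] and their description by convex functions [10]. It needs no self-similarity and no heat kernel estimates; see [11] for bounds on martingale dimension under such estimates. The central step is to prove that smooth functions of the harmonic coordinates are dense, which we do through an obstacle problem.

We use freely the following facts [9]. On lower semicontinuous forms satisfying (a), Γ-convergence is compact and metrizable, and increasing sequences converge to their supremum. Γ-limits are unchanged on passing to lower semicontinuous envelopes.

For a vector space $S\subset\mathcal F(E)$, we denote by $E|S$ the envelope of the form equal to $E$ on $S$ and to $+\infty$ elsewhere. If $E$ is lower semicontinuous, this is its restriction to the closure of $S$ in $\mathcal F$.

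**THEOREM 1.4.** — *If $A\ge\alpha I$ is a measurable symmetric matrix field, the form $\int ADy\cdot Dy$ on $H_0^1(\Omega)$ is a Γ-limit of forms $E_u$ with $u\in U$ two-valued.*

Indeed, eigenvalues in $[\alpha+\varepsilon,1/\varepsilon]$ satisfy the Lurie–Cherkaev and Murat–Tartar conditions for mixtures of $\alpha$ and $\beta$ when $\beta$ is large ([21], [3, Section 3]). The general case follows by letting $\varepsilon\to0$ for bounded $A$, and then by increasing truncation.

A continuous surjection between compact metric spaces is *monotone* if its fibres are connected. Preimages of connected sets are then connected.

**THEOREM 1.5** (Iwaniec and Onninen [15]; see also [14]). — *Let $B$ be a disc. Every monotone map of $\overline B$ onto itself of class $H^1(B)$ is the limit, uniformly and strongly in $H^1(B)$, of smooth diffeomorphisms of $B$.*

Throughout, $T_\varepsilon(s)=(|s|-\varepsilon)^+\operatorname{sign}s$.

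## 2. Local forms and their limits

Condition (c) is equivalent to the following one: if $y\in\mathcal C$, if $O\subset\Omega$ is open and if $y=c$ on $\partial O$, then

$$z=(y-c)1_O\in\mathcal C,\qquad E(y)=E(z)+E(y-z).\tag{2.1}$$

The last identity also reads $E(y,z)=E(z)$.

A form is *prelocal* if it is infinite outside $C_0(\Omega)$ and satisfies (a) and (c). For a lower semicontinuous form satisfying (a), let $Rf\in\mathcal F$ be defined by $E(Rf,z)=\int fz$ for all $z\in\mathcal F$.

**PROPOSITION 2.1.** — *Let $E$ be the Γ-limit of prelocal forms $E_h$. Then:*

*i) for every $y\in\mathcal C(E)$ there are $y_h\in\mathcal C(E_h)$ with $y_h\to y$ uniformly and $E_h(y_h)\to E(y)$;*

*ii) the functions $Rf$, $f\in L^\infty(\Omega)$, belong to $\mathcal C$, are dense in $\mathcal F$, and are uniformly dense in $\mathcal C$;*

*iii) for $\psi\in\mathcal C$, the minimizer of $E$ on $\{y\ge\psi\}$ belongs to $\mathcal C$;*

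*iv) $E\in\mathcal L_\alpha(\Omega)$.*

*Proof.* — Suppose $y_h\to y$ weakly in $H_0^1(\Omega)$. By Fatou's lemma, on almost every circle with a given centre some subsequence is bounded in $H^1$, and hence converges uniformly. We use only discs $B_r$ so small that $\partial B_r$ meets $\mathbb R^2\setminus\Omega$ whenever $B_r$ does.

i) Take any subsequence of a recovery sequence, and let $\varepsilon>0$. Cover $\overline\Omega$ by finitely many discs on which $y$ oscillates less than $\varepsilon$, and on whose boundaries a further subsequence converges uniformly. For large $h$, truncate $y_h$ in each disc in turn between $\min y-\varepsilon$ and $\max y+\varepsilon$, the extrema being taken on that disc.

No step increases $|y_h-y|$ at any point, so (2.1) applies at every step and the energy does not increase. At the end $|y_h-y|\le2\varepsilon$. Since the subsequence and $\varepsilon$ were arbitrary, i) follows.

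ii) Let $y\in\mathcal F$. Applying (2.1) to a recovery sequence gives, for almost every small $r$,

$$E(z)+E(y-z)\le E(y),\qquad z=(y-c)^+1_{B_r},\quad c>\max_{\partial B_r}y.\tag{2.2}$$

If $y=Rf$, minimality then yields $\alpha\mathcal D(z)\le2\|f\|_\infty\int z$ for all these $c$. By Stampacchia's lemma, applied to $\pm y$,

$$\operatorname*{osc}_{B_r}y\le\operatorname*{osc}_{\partial B_r}y+C\alpha^{-1}\|f\|_\infty r^2.$$

The Courant–Lebesgue lemma provides radii $r\in(\delta,\sqrt\delta)$ for which the first term on the right is at most $C(\mathcal D(y)/|\log\delta|)^{1/2}$. Thus $Rf\in C_0(\Omega)$. An element of $\mathcal F$ orthogonal to all $Rf$ is zero, which gives the density in $\mathcal F$.

For $g\in\mathcal C$, let $g_k$ minimize $E(y)+k\int(y-g)^2$. Then $g_k\to g$ weakly in $H_0^1$, and (2.2) gives

$$g_k\le\max\big\{\max_{\partial B_r}g_k,\ \max_{\overline B_r}g\big\}\quad\text{in }B_r,$$

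together with the symmetric lower bound. So $g_k$ is bounded and $g_k=R(k(g-g_k))$. The covering used in i) shows that $g_k\to g$ uniformly.

iii) By (2.2), the minimizer $v$ satisfies

$$\min_{\partial B_r}v\le v\le\max\big\{\max_{\partial B_r}v,\ \max_{\overline B_r}\psi\big\}\quad\text{in }B_r.$$

Since $v\ge\psi$, its oscillation in $B_r$ is at most $\operatorname{osc}_{\partial B_r}v+\operatorname{osc}_{B_r}\psi$. We conclude as in ii).

iv) Only (2.1) remains to be proved. With $y_h$ as in i) and $h$ large, $z_h=T_\varepsilon(y_h-c)1_O$ satisfies $E_h(y_h)=E_h(z_h)+E_h(y_h-z_h)$. Letting $h\to\infty$ and then $\varepsilon\to0$, we obtain $z\in\mathcal C$ and $E(z,y-z)\ge0$. The same argument for $y-2z$ gives the opposite inequality. □

By (b), the proposition applies to every element of $\mathcal L_\alpha(\Omega)$ and to every Γ-limit of such elements. Clearly $E_u\in\mathcal L_\alpha(\Omega)$ when $u$ is bounded. Therefore

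$$\widehat U_\alpha(\Omega)\subset\mathcal L_\alpha(\Omega).\tag{2.3}$$

Fix $E\in\mathcal L_\alpha(\Omega)$. A *node* is a maximal subset of $\overline\Omega$ on which every function of $\mathcal C$ is constant. The *ground* is the node containing $\partial\Omega$.

**LEMMA 2.2.** — *Every node other than the ground is connected. Every component of the ground meets $\partial\Omega$.*

*Proof.* — Otherwise there are a node $K$ and an open set $N\Subset\Omega$ which meets $K$, does not contain $K$, and satisfies $\partial N\cap K=\emptyset$. By compactness, some finite sum $g=\sum|g_i-g_i(K)|$ with $g_i\in\mathcal C$ exceeds a number $\varepsilon>0$ on $\partial N$. By (2.1), $g$ differs by a constant from an element of $\mathcal C$, and $(\varepsilon-g)^+1_N\in\mathcal C$. This function is not constant on $K$, a contradiction. □

Consider the space of nodes other than the ground, with the image of Lebesgue measure. By (2.1) and the Stone–Weierstrass theorem, $E$ is a strongly local regular Dirichlet form on this space. The standard calculus of such forms is therefore available ([12, Sections 1.4 and 3.2], [4, Chapter I]):

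- $\mathcal C$ is an algebra, stable under Lipschitz functions of several variables that vanish at the origin. Normal contractions do not increase $E$, and $T_\varepsilon y\to y$ in energy.
- There are energy measures $\mu_{\langle y,z\rangle}$, defined on Borel unions of nodes. We normalize them so that $\mu_{\langle y\rangle}=\mu_{\langle y,y\rangle}$ has mass $E(y)$.
- These measures are local and obey the chain rule, and $\mu_{\langle y\rangle}$ vanishes on every level set of $y$.

For $\eta,y\in\mathcal C$ we have

$$E(\eta\cos ky)+E(\eta\sin ky)=E(\eta)+k^2\int\eta^2d\mu_{\langle y\rangle},$$

and likewise for $\mathcal D$. Letting $k\to\infty$ in (a) gives the usual domination principle (see [17]):

$$\mu_{\langle y\rangle}\ge\alpha|Dy|^2dx\quad\text{on Borel unions of nodes.}\tag{2.4}$$

## 3. Three operations on forms

**LEMMA 3.1.** — *Let $\Omega\subset\Omega'$ be bounded Lipschitz open sets, let $E\in\widehat U_\alpha(\Omega')$, and let $\mathcal K$ be any family of continua. Let $S$ consist of the functions of $\mathcal C(E)$ that vanish outside $\Omega$ and are constant on each $K\in\mathcal K$. Then $E|S\in\widehat U_\alpha(\Omega)$ and $\mathcal C(E|S)=S$.*

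*Proof.* — Suppose first that $\mathcal K$ is finite, and let $E_{u_h}\to E$. Restrict $E_{u_h}$ to the functions of $H_0^1(\Omega)$ whose gradient vanishes on the $1/h$-neighbourhood $N_h$ of $\bigcup\mathcal K$. The restricted form is the increasing limit of $E_{u_h+k1_{N_h}}$ on $\Omega$, so it lies in $\widehat U_\alpha(\Omega)$. Let $E'$ be the Γ-limit of a subsequence. Then $E'\ge E$, and $\mathcal C(E')\subset S$ by Proposition 2.1 i).

Conversely, let $y\in S$, and take a uniformly convergent recovery sequence $y_h$ for $E_{u_h}$. Let $T$ be a 1-Lipschitz function, uniformly close to the identity, which vanishes near $0$ and is constant near each value $y(K)$. For large $h$ the function $T\circ y_h$ satisfies the constraints, so $E'(T\circ y)\le E(y)$. Hence $E'(y)\le E(y)$, and $E'=E|S$ by (b).

In general, replace $\mathcal K$ by a sequence dense in it for the Hausdorff distance; this does not change $S$. The forms associated with the initial segments of the sequence increase. Their limit lies in $\widehat U_\alpha(\Omega)$, equals $E$ on $S$, and is infinite on the rest of $C_0(\Omega)$. We conclude by (b). □

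**LEMMA 3.2.** — *Let $O\subset\Omega$ be a simply connected domain. Let $E^i=E^i|S^i\in\widehat U_\alpha(\Omega)$, $i=1,2$, with $S^i\subset C_0(\Omega)$. Suppose that the functions of $S^1$ are constant on $O$ and those of $S^2$ vanish outside $O$. Then the lower semicontinuous envelope of*

$$y^1+y^2\mapsto E^1(y^1)+E^2(y^2),\qquad y^i\in S^i,$$

*belongs to $\widehat U_\alpha(\Omega)$.*

*Proof.* — By coerciveness, the envelope is $\min\{E^1(y^1)+E^2(y^2):y^1+y^2=y\}$. Let $E_{u^i_h}\to E^i$. Put $u_h=u_h^2$ in $O$ and $u_h=u_h^1$ elsewhere, and impose $Dy=0$ on the $1/h$-neighbourhood of the continuum $\partial O$.

An admissible $y$ splits into $y^2=(y-y(\partial O))1_O$ and $y^1=y-y^2$, with

$$E_{u_h}(y)=E_{u_h^1}(y^1)+E_{u_h^2}(y^2).$$

This gives the lower Γ-inequality. For the upper one, take uniformly convergent recovery sequences for $y^i\in S^i$. Truncate them as in the previous proof, so that the first is constant near $\overline O$ and the second is supported in a fixed compact subset of $O$, and add them. □

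**LEMMA 3.3.** — *Let $E\in\mathcal L_\alpha(\Omega)$, let $Q=\{\eta_0>0\}$ with $\eta_0\in\mathcal C(E)$, and let $B'\supset\overline\Omega$ be a disc. There is $\widetilde E\in\mathcal L_\alpha(B')$ such that*

*i) $\mathcal C(E)\subset\mathcal C(\widetilde E)$, and $\widetilde E=E$ on $C_0(Q)$;*

*ii) every $\varphi\in C_c^\infty(B'\setminus\overline Q)$ has finite energy, and $\widetilde E(\varphi,y)=\alpha\int D\varphi\cdot Dy$ for all $y\in\mathcal F(\widetilde E)$.*

*Proof.* — Consider the functions $y\in C_0(B')\cap H_0^1(B')$ that agree on each compact subset of $Q$ with an element of $\mathcal C(E)$. By locality they have an energy measure on $Q$. For these functions put

$$E_0(y)=\mu_{\langle y\rangle}(Q)+\alpha\int_{B'\setminus Q}|Dy|^2dx,$$

and put $E_0=+\infty$ otherwise. Condition (a) follows from (2.4).

Let $y,O,z$ be as in (2.1), and let $\eta\in\mathcal C(E)$ have compact support in $Q$. Then $\eta(y-c)\in\mathcal C(E)$ vanishes on $\partial(O\cap Q)$, so $\eta z\in\mathcal C(E)$. Truncations of $\eta_0$ provide such functions $\eta$ equal to $1$ on any given compact subset of $Q$. Hence $z$ is of the same type as $y$. At every point either $z=0$ or $y-z=c$, so the two energy measures are mutually singular. Thus $E_0$ is prelocal, and its envelope $\widetilde E$ lies in $\mathcal L_\alpha(B')$.

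The identity

$$E_0(y+\varphi)=E_0(y)-2\alpha\int y\Delta\varphi+\alpha\mathcal D(\varphi)$$

passes to the envelope and gives ii).

Clearly $E_0$ is finite on $\mathcal C(E)$, and $\widetilde E\le E$ on $C_0(Q)$. Conversely, let $y\in C_0(Q)$ with $\widetilde E(y)<\infty$, and let $y_h$ be a uniformly convergent recovery sequence for $E_0$. For large $h$ the function $T_\varepsilon y_h$ has compact support in $Q$, so $E(T_\varepsilon y_h)\le E_0(y_h)$. Hence $E(y)\le\widetilde E(y)$. □

## 4. Harmonic coordinates

The first assertion of the next lemma is a topological form of the Radó–Kneser–Choquet theorem; see Petrunin and Stadler [19]. We include a proof.

**LEMMA 4.1.** — *Let $B$ be a disc and let $\Theta\in C(\overline B;\mathbb R^2)\cap H^1(B;\mathbb R^2)$ be the identity on $\partial B$. Suppose that, for every unit vector $e$ and every $c$, each component of $\{e\cdot\Theta>c\}\subset\overline B$ meets $\partial B$. Then $\Theta$ is a monotone map onto $\overline B$, and almost every fibre is a single point.*

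*Proof.* — The hypothesis gives $\Theta(\overline B)\subset\overline B$, and Brouwer's theorem gives equality. Each set $\{e\cdot\Theta>c\}$ is connected, because its trace on $\partial B$ is. Each set $\{e\cdot\Theta\ge c\}$ is then connected, being a decreasing intersection of continua. This settles the fibres over $\partial B$.

Let $p\in B$, $K=\Theta^{-1}(p)$ and $x',x''\in K$. In complex notation put $\zeta(x)=(x-x')/(x-x'')$, and fix a continuous logarithm of $\zeta$ on $\partial B$. The connected set $N_e=\{e\cdot(\Theta-p)>0\}$ misses the continuum $\{e\cdot(\Theta-p)\le0\}$, which contains $x'$ and $x''$. So $\zeta$ has a unique continuous logarithm $\lambda_e$ on $N_e$ that agrees with the fixed one on $N_e\cap\partial B$.

For $x\notin K$, the vectors $e$ with $x\in N_e$ form a half-circle. The value $\lambda_e(x)$ is locally constant in $e$, since a path from $x$ to $\partial B$ in $N_e$ also lies in $N_{e'}$ for $e'$ near $e$. Hence $\zeta$ has a continuous logarithm on $\overline B\setminus K$. No cycle in $B\setminus K$ can then have different winding numbers about $x'$ and $x''$, so $K$ is connected.

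If $K$ is not a point, its projection on one of the axes is an interval of length $d>0$. Integrating along the perpendicular lines gives, for small $r$,

$$\int_{\Theta^{-1}(B_r(p))}|D\Theta|\,dx\ge dr.$$

The left side is the mass of $B_r(p)$ for a fixed finite measure, so it is $O(r^2)$ for almost every $p$. □

In the rest of this section $E$, $Q\ne\emptyset$ and $\widetilde E$ are as in Lemma 3.3. We take $\overline\Omega\subset B\Subset B'$, both discs being centred at the origin. Put $\mathcal C_B=\mathcal C(\widetilde E)\cap C_0(B)$, and let $\mathcal F_B$ be its closure in energy. By Proposition 2.1, $\widetilde E|\mathcal C_B\in\mathcal L_\alpha(B)$. Let $R_B$ be its solution operator.

Choose $\xi\in C_c^\infty(B'\setminus\overline\Omega;\mathbb R^2)$ equal to the identity on $\partial B$, and set

$$\Phi=(\phi_1,\phi_2)=\xi+R_B(\alpha\Delta\xi).$$

Then $\phi_i\in\mathcal C(\widetilde E)$, the map $\Phi$ is the identity on $\partial B$, and

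$$\widetilde E(\phi_i,z)=0\qquad\forall z\in\mathcal F_B.\tag{4.1}$$

We regard $\Phi$ as a map on $\overline B$. If a component $O$ of $\{e\cdot\Phi>c\}$ missed $\partial B$, the nonzero function $(e\cdot\Phi-c)1_O$ would have zero energy by (2.1) and (4.1). So Lemma 4.1 applies to $\Phi$.

In the annulus

$$\mathcal A=\{x\in B:|x|>\max_{x'\in\overline Q}|x'|\},$$

every function $e\cdot\Phi$ is harmonic and nonconstant. The fibres over $\partial B$ therefore miss $\mathcal A$. Since they are connected, $\Phi^{-1}(\partial B)=\partial B$.

Let $F$ be Lipschitz on $\overline B$ and zero on $\partial B$. By (2.1), the function $F\circ\Phi$, extended by zero, lies in $\mathcal C_B$, and its energy is at most $C\operatorname{Lip}(F)^2$. Define

$$\mathcal F_\Phi=\text{closure in }\mathcal F_B\text{ of }\{F\circ\Phi:F\in C_c^\infty(B)\}.$$

This space is weakly closed, so it contains $F\circ\Phi$ for all such Lipschitz $F$.

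**PROPOSITION 4.2.** — *The form $\widetilde E|\mathcal F_\Phi$ belongs to $\widehat U_\alpha(B)$. The functions of $\mathcal F_\Phi\cap C_0(B)$ are constant on the fibres of $\Phi$.*

*Proof.* — Fix $0<\alpha'<\alpha$. The form $E'=\widetilde E-\alpha'\mathcal D$ defines an equivalent Hilbert norm on $\mathcal F_\Phi$. The points of $\partial B$ are nodes of $\widetilde E$, so $B$ is a union of nodes by Lemma 2.2. By the chain rule,

$$E'(F\circ\Phi)=\int DF\cdot dM\,DF\qquad\forall F\in C_c^\infty(B).$$

Here $M_{ij}$ is the image under $\Phi$ of the measure $\mu_{\langle\phi_i,\phi_j\rangle}-\alpha'D\phi_i\cdot D\phi_j\,dx$ on $B$. The matrix measure $M$ is nonnegative by (2.4).

Let $\rho_h$ be even mollifiers, and let $\Phi_h\to\Phi$ be given by Theorem 1.5. Put

$$E_h(y)=\alpha'\mathcal D(y)+\int_B(M*\rho_h)\,D(y\circ\Phi_h^{-1})\cdot D(y\circ\Phi_h^{-1})\,dp.$$

A change of variables and Theorem 1.4 show that $E_h\in\widehat U_{\alpha'}(B)$. Let $E_\infty$ be the Γ-limit of a subsequence. For $F\in C_c^\infty(B)$, the strong convergence of $\Phi_h$ gives $E_h(F\circ\Phi_h)\to\widetilde E(F\circ\Phi)$. So $E_\infty\le\widetilde E$ on $\mathcal F_\Phi$.

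Conversely, let $y\in\mathcal C(E_\infty)$ be constant on the fibres. Then $y=F\circ\Phi$ with $F\in C_0(B)$. If $y_h$ is a uniformly convergent recovery sequence, $F_h=y_h\circ\Phi_h^{-1}$ tends uniformly to $F$. For large $h$,

$$F_h^\varepsilon=(T_\varepsilon F_h)*\rho_h\in C_c^\infty(B),\tag{4.2}$$

and Jensen's inequality gives

$$\alpha'\mathcal D(y_h)+E'(F_h^\varepsilon\circ\Phi)\le E_h(y_h).$$

Letting $h\to\infty$ and then $\varepsilon\to0$, we obtain $y\in\mathcal F_\Phi$ and $\widetilde E(y)\le E_\infty(y)$.

Now apply Lemma 3.1 to $E_\infty$ and the family of fibres. This gives the second assertion, and also $\widetilde E|\mathcal F_\Phi\in\widehat U_{\alpha'}(B)$. Multiply by $\alpha/\alpha'$ and let $\alpha'\to\alpha$. □

It remains to determine $\mathcal F_\Phi$. The next lemma is modelled on Radó's slope estimate for saddle surfaces [20].

**LEMMA 4.3.** — *Let $F\in C_c^\infty(B)$, and let $v$ minimize $\widetilde E$ on $\{y\in\mathcal F_B:y\ge F\circ\Phi\}$. Then*

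$$|v(x)-v(x')|\le\operatorname{Lip}(F)\,|\Phi(x)-\Phi(x')|\qquad\forall x,x'\in\overline B.\tag{4.3}$$

*In particular $v\in\mathcal F_\Phi$.*

*Proof.* — We may assume $F\ne0$, and we put $\kappa=1/\operatorname{Lip}(F)$. By Proposition 2.1, $v\in\mathcal C_B$. We have $\widetilde E(v,z)\ge0$ for nonnegative $z\in\mathcal F_B$. Moreover $\widetilde E(v,z)=0$ if $z\in\mathcal C_B$ vanishes on the contact set $\{v=F\circ\Phi\}$, as one sees by testing with $T_\varepsilon z$.

*Step 1. For $a\in\mathbb R^2$ with $|a|<\kappa$, Lemma 4.1 applies to $\Theta_a=\Phi+av$.*

Suppose that a component $O$ of $\{e\cdot\Theta_a>c\}$ misses $\partial B$. Put $t=e\cdot a$ and $z=(e\cdot\Theta_a-c)1_O$. By (2.1) and (4.1),

$$0<\widetilde E(z)=t\,\widetilde E(v,z).$$

So $t>0$, and $O$ contains a contact point $x$. Let $I$ be the segment from $\Phi(x)$ to $\partial B$ in the direction $e$. The function $e\cdot p+tF(p)$ increases along $I$, and therefore

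$$e\cdot\Theta_a\ge e\cdot\Phi+tF\circ\Phi>c\quad\text{on }\Phi^{-1}(I).$$

The set $\Phi^{-1}(I)$ is connected and joins $x$ to $\partial B$, a contradiction.

*Step 2. For $|a|<\kappa$, the function $v$ is constant on each fibre of $\Theta_a$.*

Put $\rho=\kappa-|a|$ and $\Sigma=(\Theta_a,v)(\overline B)\subset\mathbb R^2\times\mathbb R$. Suppose that $(p,s)$ and $(q,t)$ are points of $\Sigma$ with $|p-q|<\rho|s-t|$. Their preimages lie in one fibre of $\Theta_{a+b}$, where $b=(q-p)/(s-t)$. This fibre is connected by Step 1, so $v$ takes the value $(s+t)/2$ on it. Thus the midpoint of $(p,s)$ and $(q,t)$ lies in $\Sigma$.

Now suppose that $v$ maps $\Theta_a^{-1}(p)$ onto an interval of length $3d>0$. Let $q\in\overline B$ with $|q-p|<\rho d$, and choose $(q,t)\in\Sigma$. The interval contains two distinct values $s$ with $|s-t|\ge d$. The two corresponding midpoints show that the fibre over $(p+q)/2$ is not a point. These points $(p+q)/2$ fill a set of positive measure, which contradicts Lemma 4.1.

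Finally, if (4.3) failed for $x,x'$, these points would lie in one fibre of some $\Theta_a$ with $|a|<\kappa$, while $v(x)\ne v(x')$. This contradicts Step 2. □

**THEOREM 4.4.** — *Let $\mathcal O\subset B$ be the open set where $\Phi$ is locally constant. Every $g\in\mathcal C_B$ is constant on the boundary of each component of $\mathcal O$. If $g$ is constant on each component of $\mathcal O$, then $g\in\mathcal F_\Phi$.*

*Proof.* — Let $P$ be the orthogonal projection of $\mathcal F_B$ onto $\mathcal F_\Phi$.

*Step 1. $P$ preserves positivity.*

Let $0\le f\in L^\infty(B)$ and $y=PR_Bf$. Choose $F_k\in C_c^\infty(B)$ with $F_k\circ\Phi\to y$ in energy, and let $v_k\in\mathcal F_\Phi$ be given by Lemma 4.3. A weak limit $v$ of the $v_k$ satisfies $v\in\mathcal F_\Phi$, $v\ge y$ and $\widetilde E(v)\le\widetilde E(y)$. Hence

$$\widetilde E(v-y)=\widetilde E(v)-2\int fv+\widetilde E(y)\le2\widetilde E(y)-2\int fy=0.$$

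So $v_k\to y$ weakly. For nonnegative $g\in\mathcal F_B$ it follows that

$$\int f\,Pg=\widetilde E(y,g)=\lim_k\widetilde E(v_k,g)\ge0.$$

*Step 2. For $g\in\mathcal C_B$, the function $Pg$ lies in $\mathcal C_B$, is constant on fibres, and equals $g$ on every one-point fibre.*

If $F_1,F_2\in C_c^\infty(B)$ and $F_1\circ\Phi\le g\le F_2\circ\Phi$, then $Pg$ satisfies the same inequalities by Step 1. This gives $\|Pg\|_\infty\le\|g\|_\infty$ for compactly supported $g$, and then for all $g\in\mathcal C_B$ by means of $T_\varepsilon g$.

The operator $PR_B$ is the solution operator of $\widetilde E|\mathcal F_\Phi$. By Propositions 4.2 and 2.1, it maps $L^\infty(B)$ into functions of $C_0(B)$ that are constant on fibres. Since $R_B(L^\infty)$ is uniformly dense in $\mathcal C_B$, the first two claims follow.

If $\{x\}\subset B$ is a fibre and $g$ has compact support, we can choose $F_1$ and $F_2$ with values at $\Phi(x)$ arbitrarily close to $g(x)$. So $Pg(x)=g(x)$. This extends to all $g\in\mathcal C_B$ by uniform approximation.

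*Step 3. $Pg=g$ outside $\mathcal O$.*

Let

$$X=\{x\in\overline B:Pg(x)=g(x)\ \ \forall g\in\mathcal C_B\}.$$

This compact set contains $\partial B$ and all one-point fibres, so $\Phi(X)=\overline B$.

For $x\in X\cap B$, the set $X\cap\Phi^{-1}(\Phi(x))$ is exactly the node of $x$ for $\widetilde E|\mathcal C_B$. Indeed, on $X$ every $g$ is a function of $\Phi$. Conversely $g$, $Pg$ and all the functions $F\circ\Phi$ are constant on a node. By Lemma 2.2, the restriction of $\Phi$ to $X$ is therefore monotone.

Consider a chord $\{p_i=a\}$ of $B$. The set $X\cap\{\phi_i=a\}$ is a continuum containing its two endpoints, so it separates the two complementary boundary arcs in $\overline B$. It therefore separates the connected sets $\{\phi_i<a\}$ and $\{\phi_i>a\}$, and contains every point in the closure of both.

Consequently $\{\phi_i=a\}\subset X$ unless $a$ is a local extreme value of $\phi_i$. There are only countably many such values. Every disc in $B$ on which $\Phi$ is nonconstant thus meets $X$. Since $X$ is closed, $X\supset\overline B\setminus\mathcal O$.

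Finally, let $O$ be a component of $\mathcal O$. The function $Pg$ is constant on $\overline O$ and equals $g$ on $\partial O$. Both assertions follow. □

*Proof of Theorem 1.3.* — By regularity, $Q=\{\eta_0>0\}$ for some $\eta_0\in\mathcal C(E)$, and $\mathcal C_B$ separates the points of $B$. Theorem 4.4 gives $\mathcal O=\emptyset$ and $\mathcal F_\Phi=\mathcal F_B$. By Proposition 4.2, $\Phi$ is then injective, hence a homeomorphism.

Let $A_{ij}$ be the image under $\Phi$ of $\mu_{\langle\phi_i,\phi_j\rangle}$ on $B$. The matrix measure $A$ is symmetric and nonnegative. It is divergence free by (4.1) and the chain rule. By Poincaré's lemma, $A=\operatorname{cof}D^2\Psi$ with $\Psi$ convex. The formula follows from the chain rule and Lemma 3.3 i).

For $y\in\mathcal C(E)\cap C_0(Q)$, the functions $F_h^\varepsilon$ of (4.2) are supported in $\Phi(Q)$ for large $h$, and $F_h^\varepsilon\circ\Phi\to T_\varepsilon y$ weakly in energy. This proves the density.

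It follows that the density matrix of $(\mu_{\langle y_k,y_l\rangle})$ has rank at most two almost everywhere, for any finitely many $y_k\in\mathcal F$. Indeed, this holds for the functions $F\circ\Phi$, it passes to limits in energy, and $Q$ is arbitrary. By Hino's theorem [13], the largest such rank is the martingale dimension. □

## 5. Identification of the completion

Harmonic coordinates collapse any region surrounded by a perfectly conducting loop, and such loops may be nested in uncountable families. We organize them by the level sets of one function, in the spirit of Whyburn's theory of cyclic elements [22].

Until the last paragraph of this section, $\Omega$ is a disc and $E\in\mathcal L_\alpha(\Omega)$. A subspace $S\subset\mathcal C$ is *attainable* if $E|S\in\widehat U_\alpha(\Omega)$. An increasing union of a sequence of attainable spaces is attainable.

Let $0\le f\in L^\infty(\Omega)$, let $O\subset\Omega$ be open, and suppose that $Rf\ge c$ on $\partial O$. Then $Rf\ge c$ in $O$, because $z=\min\{Rf-c,0\}1_O$ satisfies $E(z)=\int fz\le0$.

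Put $w=R1$. If all functions of $\mathcal C$ are constant on $\partial O$, this minimum principle, applied to $\|f\|_\infty\pm f$, gives

$$|Rf-Rf(\partial O)|\le\|f\|_\infty\big(w-w(\partial O)\big)\quad\text{in }O,\qquad\forall f\in L^\infty(\Omega).\tag{5.1}$$

By uniform density, every $g\in\mathcal C$ then equals $g(\partial O)$ at the points of $O$ where $w=w(\partial O)$.

A *cell* of level $a\ge0$ is a component of $\{w>a\}$. Cells are simply connected by the minimum principle, and any two are nested or disjoint. A cell is *sealed* if all functions of $\mathcal C$ are constant on its boundary. By (5.1) with $O=\Omega$, all functions of $\mathcal C$ vanish on $\{w=0\}$, so cells of level zero are sealed.

An increasing union of sealed cells is a sealed cell. It is a cell whose level is the infimum of their levels, and each of its boundary points is a limit of boundary points of those cells.

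**LEMMA 5.1.** — *Let $Q$ be a cell. The space $S^*(Q)$ of functions of $\mathcal C$ that vanish outside $Q$ and are constant on every sealed cell contained in $Q$ is attainable.*

*Proof.* — If $Q$ is sealed, the space is $\{0\}$, which is attained by constant controls tending to $+\infty$. Otherwise apply Section 4 with $\eta_0=(w-a)1_Q$, where $a$ is the level of $Q$.

Let $O$ be a component of $\mathcal O$ that meets $Q$. It misses $\mathcal A$, so it lies in the smallest disc centred at the origin that contains $Q$. Taking the origin at the centre of $\Omega$, we have $O\subset\Omega$. By Theorem 4.4, all functions of $\mathcal C$ are constant on $\partial O$.

Suppose that $\eta_0(\partial O)=0$. Then $Q\subset O$. A point of $\overline Q$ of largest modulus lies on $\partial O$, so $w(\partial O)=a$. By (5.1), $Q$ is sealed, a contradiction.

Hence $\partial O\subset Q$, and so $O\subset Q$. By (5.1), the components of $O\cap\{w>w(\partial O)\}$ are sealed cells, and every $g\in S^*(Q)$ is constant on $O$. Theorem 4.4 now gives $S^*(Q)\subset\mathcal F_\Phi$.

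Apply Lemma 3.1 to $\widetilde E|\mathcal F_\Phi$, taking as continua $\overline B\setminus Q$ and the closures of the sealed cells in $Q$. By Lemma 3.3 i), the resulting form is $E|S^*(Q)$. □

For a sealed cell $O$ and a finite set $X$, let $S_X(O)$ be the space of functions of $\mathcal C$ that vanish outside $O$ and are constant on every sealed cell contained in $O\setminus X$.

**LEMMA 5.2.** — *If $x\in O$, the space $S=S_{\{x\}}(O)$ is attainable.*

*Proof.* — Let $a$ be the level of $O$ and let $a^*=w(x)$. For $a\le b<a^*$, let $Q_b$ be the cell of level $b$ containing $x$, and put $Q_{a^*}=\emptyset$. Set

$$Z=\{b\in[a,a^*):Q_b\text{ is sealed}\}\cup\{a^*\}.$$

*Step 1. Decomposition.*

We have already seen that $Z$ is closed under decreasing limits. Suppose that $b$ is the limit of a strictly increasing sequence in $Z$. By (5.1) and uniform density, all functions of $\mathcal C$ are constant on $\{w=b\}\cap\bigcap_{c<b}Q_c$. So all cells of level $b$ in $\bigcap_{c<b}Q_c$ are sealed. Thus $b\in Z$, and every function of $S$ is constant on

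$$K_b=\Big(\bigcap_{c<b}Q_c\Big)\setminus Q_b.$$

The set $K_b$ is a continuum, since it is obtained from the continuum $\bigcap_{c<b}\overline Q_c$ by removing an open set with connected boundary. We use the notation $K_b$ only for such $b$.

In particular $Z$ is closed. Call *gaps* the components of $[a,a^*]\setminus Z$. Given a point of $O$, consider the least $c$ such that $Q_c$ does not contain it. This shows that the point lies in some $K_b$, or in $Q_b\setminus Q_{b'}$ for some gap $(b,b')$.

Take a partition $a=b_0<\dots<b_m=a^*$ with points in $Z$. Let $S_j$ consist of the functions of $S$ that vanish outside $Q_{b_{j-1}}$ and are constant on $Q_{b_j}$. By (2.1), $S$ is the orthogonal sum of the $S_j$.

*Step 2. Replacement of the summands.*

Suppose that $(b_{j-1},b_j)$ is a gap. The spaces $S^*(Q_c)$, for $c$ in the gap, lie in $S_j$ and increase as $c\downarrow b_{j-1}$. Their union contains $T_\varepsilon y$ for all $y\in S_j$. So $S_j$ is attainable, and we keep this summand.

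If the interval is not a gap and $j=m$, we replace $S_j$ by $\{0\}$.

If the interval is not a gap and $j<m$, let $H_j\supset S_j$ be the space of functions of $C_0(\Omega)\cap H_0^1(\Omega)$ that vanish outside $Q_{b_{j-1}}$ and are constant on $\overline Q_{b_j}$ and on every $K_b$. Put

$$c_j=\inf\{E(y):y\in S_j,\ y=1\text{ on }Q_{b_j}\},\qquad d_j=\inf\{\mathcal D(y):y\in H_j,\ y=1\text{ on }Q_{b_j}\}.$$

If $c_j=\infty$, we again replace $S_j$ by $\{0\}$. Otherwise $c_j\ge\alpha d_j>0$, and we replace $E$ on $S_j$ by $(c_j/d_j)\mathcal D$ on $H_j$. The envelope of the latter form lies in $\widehat U_\alpha(\Omega)$ by Lemma 3.1.

Choose increasing partitions whose union is dense in $Z$ and contains the endpoints of all gaps. Let $E_n$ be the sum of the forms obtained in this way from the $n$-th partition. By Lemma 3.2, its envelope lies in $\widehat U_\alpha(\Omega)$.

*Step 3. Convergence.*

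Take a function in $S$, or in the domain of $E_n$. Keep its components that correspond to gaps. Replace by zero the components in discarded summands. Replace each other component by a near-minimizer in the other space having the same value on $Q_{b_j}$.

This produces a function in the other domain, and multiplies the energy by at most $1+1/n$. The difference $z_n$ of the two functions is constant on each $K_b$. It vanishes outside $O$, on every $\partial Q_{b_j}$, and on $Q_b\setminus Q_{b'}$ for every gap of the partition.

Suppose that the energies are bounded, so that $\mathcal D(z_n)$ is bounded. Let $K_b$ have diameter $d>0$, and choose partition points $t_n<b$ tending to $b$. The continuum $\partial Q_{t_n}$ has diameter at least $d$, and its distance $\rho_n$ from $K_b$ tends to zero. Around a point of $K_b$ realizing this distance, every circle of radius between $\rho_n$ and $d/2$ meets both continua. Hence

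$$z_n(K_b)^2\log\frac d{2\rho_n}\le2\pi\mathcal D(z_n).$$

Only $K_{a^*}$ can be a single point. So $z_n\to0$ almost everywhere, and hence in $L^2(\Omega)$.

Using the replacement in both directions, we obtain both inequalities of the Γ-convergence $E_n\to E|S$. □

*Proof of Theorem 1.2.* — By (2.3), it suffices to show that $\mathcal C$ is attainable.

We first prove that $S_X(O)$ is attainable, by induction on the number of points of $X\cap O$. If there are none, the space is $\{0\}$. Otherwise pick $x\in X\cap O$. Every sealed cell in $O\setminus\{x\}$ lies in a maximal one. Let $O_1,\dots,O_k$ be those maximal cells that meet $X$. By (2.1),

$$S_X(O)=S_{\{x\}}(O)\oplus S_X(O_1)\oplus\dots\oplus S_X(O_k),$$

and Lemmas 5.2 and 3.2 complete the induction. The sum $S_X$ of the spaces $S_X(O)$, over the cells of level zero that meet $X$, is attainable as well.

Suppose now that every point of $\Omega$ is within distance $r$ of $X$. For $g\in\mathcal C$, put

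$$g_X=g-\sum_i\big(g-g(\partial O_i)\big)1_{O_i},$$

where the $O_i$ are the maximal sealed cells that miss $X$. The series converges in energy by orthogonality. It converges uniformly because the inradii of the disjoint sets $O_i$ tend to zero. So $g_X\in S_X$ and $E(g_X)\le E(g)$.

Every point of $O_i$ is within distance $r$ of $\partial O_i$. Hence $g_X\to g$ uniformly, and weakly in $\mathcal F$, as $X$ increases to a dense set. The increasing union of the $S_X$ is therefore dense in $\mathcal F$. This proves the theorem for discs.

For a general Lipschitz set $\Omega$, let $Q$ be the complement of the ground in $\overline\Omega$. It has the form $\{\eta_0>0\}$, where $\eta_0$ is a convergent series of moduli of functions of $\mathcal C$. The form $\widetilde E$ of Lemma 3.3 lies in $\widehat U_\alpha(B')$ by the case just proved. Apply Lemma 3.1 to $\Omega\subset B'$ and the components of the ground. By Lemmas 2.2 and 3.3 i), the resulting form is $E$. □

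## 6. Relaxation and some examples

**COROLLARY 6.1.** — *Let $j$ be a Carathéodory function with $|j(x,s)|\le a(x)+bs^2$, where $a\in L^1(\Omega)$ and $b\ge0$. The relaxed problem of (1.1), in the sense of [3], is*

$$\min\Big\{\int_\Omega j(x,y)\,dx:\ E\in\mathcal L_\alpha(\Omega),\ y\in\mathcal F(E),\ E(y,z)=\int_\Omega fz\,dx\ \ \forall z\in\mathcal F(E)\Big\}.$$

*Its minimum is attained and equals the infimum of (1.1). Every admissible pair is a limit of admissible pairs of (1.1) with two-valued controls.*

*Proof.* — By Theorems 1.2 and 1.4, the two-valued controls are dense in the compact space $\mathcal L_\alpha(\Omega)$. The state depends continuously on $E$ in $L^2(\Omega)$, and the cost is continuous on $L^2(\Omega)$. □

We do not compute the relaxation of costs $\int g(u)\,dx$ that depend on the control. For that question see [7].

*Example 6.2.* — Every strongly local regular Dirichlet form on $L^2(\Omega)$ satisfies (b) and (c). To check (2.1), note that $T_\varepsilon z=\eta\,T_\varepsilon(y-c)$ for a suitable cut-off $\eta\in\mathcal C$ supported in $O$. By locality $E(T_\varepsilon z)\le E(y)$, so $z\in\mathcal C$. The energy measures of $z$ and $y-z$ are mutually singular, which gives (2.1).

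Hence, for these forms, the inequality $E\ge\alpha\mathcal D$ is necessary and sufficient for approximation by conductivities $u\ge\alpha$.

*Example 6.3.* — Let $K\subset\Omega$ be any compact set carrying a strongly local regular Dirichlet form $\mathcal E_K$. By the same argument, the functional

$$\alpha\mathcal D(y)+\mathcal E_K(y|_K),\qquad y\in C_0(\Omega),$$

is prelocal. Its lower semicontinuous envelope is therefore a relaxed control. This covers planar energies with fractal layers of the kind studied in [16] and [18], with no assumption on the geometry of $K$.

*Example 6.4.* — Let $\Omega$ be a disc, and let $Z$ be any closed set of radii. The envelope of $\alpha\mathcal D$ on the continuous functions that are constant on each circle with radius in $Z$ is a relaxed control. This is the situation that makes Lemma 5.2 necessary.

By contrast, consider $\alpha\mathcal D$ restricted to the functions that take one common constant value on two disjoint closed discs in $\Omega$. It is strongly local on its space of nodes, but it violates (c). It is therefore not a limit of planar conductivities bounded from below.
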